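# Recovery of low rank and two-way sparse matrices, a short convergence proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Yu, Gupta and Kolar that GDT (Gradient Descent with hard Thresholding) recovers a low rank, row and column sparse matrix at a linear rate, up to statistical error. We give a short, self-contained proof with the same step size, contraction factor and error constants. The proof treats each iteration as a thresholded gradient step on a linearized model, which evaluates the loss only at matrices of rank at most $2r$. One three-point inequality then handles the loss, the balancing penalty and the thresholding together, and the norm of the gradient is never estimated. The printed theorem omits a square root from its radius. We restore it, and show by example that the statement is false without it.

## 1 Introduction

A common way to estimate a structured low rank matrix is to write it as $UV^\top$ and run a first order method on the factors. If the matrix has few nonzero rows and columns, then both factors are row sparse, which can be enforced by hard thresholding. The resulting iteration is simple, but neither its objective nor its constraint set is convex.

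The problem considered here is to estimate a matrix $\Theta^*$ by minimizing a differentiable loss $f$ over
$$
\Xi(r,s_1,s_2)=\{\Theta\in\mathbb R^{m_1\times m_2}:\ \operatorname{rank}\Theta\le r,\ \|\Theta\|_{2,0}\le s_1,\ \|\Theta^\top\|_{2,0}\le s_2\},
$$
where $\|\cdot\|_{2,0}$ counts nonzero rows. Yu, Gupta and Kolar [12] introduced GDT for this problem. Their main theorem gives local linear convergence under restricted strong convexity and smoothness.

Our contribution is a simpler proof of that theorem. The proof in [12] expands the squared error after a step. It then bounds the correlation of the gradient with the error, and the norm of the gradient, separately for the loss and for the penalty. Along the way it imports five results: a co-coercivity inequality [9, Theorem 2.1.11], a descent lemma [10, Lemma B.1], two perturbation bounds [11, Lemmas 5.4 and 5.14], and a thresholding bound [7, Lemma 3.3].

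We instead write the penalized objective as $h\circ Q$ with $Q$ quadratic, and replace $Q$ by its linearization at the current iterate. The gradient at that iterate is unchanged, so the step is unchanged. The linearized product has rank at most $2r$, which is exactly the rank covered by the hypotheses. The usual three-point argument for convex problems therefore applies. Apart from basic facts about the singular value decomposition, it needs two elementary inequalities, both proved below. Avoiding co-coercivity also closes a gap, because that inequality does not follow from the rank restricted hypotheses (Section 4.4).

### 1.1 Related Work

**Low-rank Matrix Recovery.** Local linear convergence of factored gradient methods was established in [3, 10, 11], among other works. Our Lemma 2 combines a version of [11, Lemma 5.4], with a smaller constant, and the standard lifting of the balanced problem to a symmetric one [6, 11]. Recently, Cui and Xu [4] found a different convex structure in factored gradient descent, by adding a regularizer whose gradient vanishes along the aligned iterates. They assume Hessian bounds and a Lipschitz gradient, and their iteration has no thresholding.

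**Hard Thresholding.** The closest argument to ours is that of Liu and Barber [8], who analyze thresholded gradient descent for restricted strongly convex objectives without a factorization. Our Lemma 1 is the row version of their relative concavity bound [8, Lemma 1], and we follow them in combining it with a comparison of function values. Their convergence theorem does not apply to the factored objective, which is not restricted strongly convex. Thresholded gradient descent on a factor has also been studied for sparse generalized correlation analysis [5].

**Composite Optimization.** Linearizing the inner map of a composition is the basis of Gauss–Newton and prox-linear methods; see [1, 2] for low rank problems. Those methods solve a subproblem built from the linearized model. Here the model appears only in the analysis. Using it to bring GDT within reach of the argument of [8] is the step we believe to be new.

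### 1.2 Organization of the paper

Section 2 recalls the algorithm. Section 3 states the theorem and derives it from three lemmas. Section 4 proves the lemmas and gives the counterexamples, and Section 5 concludes.

## 2 Gradient Descent With Hard Thresholding

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For a pair of matrices, $\|(\Theta,D)\|^2=\|\Theta\|^2+\|D\|^2$. The factors $U\in\mathbb R^{m_1\times r}$ and $V\in\mathbb R^{m_2\times r}$ are stacked as $Z=[U;V]$, and any other matrix of this shape is split as $W=[W_U;W_V]$.

The target $\Theta^*\in\Xi(r,s_1^*,s_2^*)$ has rank $r$. The algorithm uses integer sparsity levels $s_i=cs_i^*$, where $c>1$, and the objective
$$
F(Z)=f(UV^\top)+\tfrac14\|U^\top U-V^\top V\|^2 .
$$
Let $\operatorname{Hard}(W)$ retain the $s_1$ longest rows of $W_U$ and the $s_2$ longest rows of $W_V$, and replace the other rows by zero. Ties are broken arbitrarily.

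> **Algorithm 1 (GDT [12]).** The input is a matrix $\Theta^0$ and a step size $\eta>0$.
>
> 1. Compute the rank $r$ truncated SVD $\tilde\Theta=\tilde U\tilde\Sigma\tilde V^\top$ of $\Theta^0$.
> 2. Set $\tilde Z=[\tilde U\tilde\Sigma^{1/2};\tilde V\tilde\Sigma^{1/2}]$ and $Z^0=\operatorname{Hard}(\tilde Z)$.
> 3. For $t=0,\dots,T-1$, set $Z^{t+1}=\operatorname{Hard}(Z^t-\eta\nabla F(Z^t))$.
> 4. Return $\Theta^T=U^T(V^T)^\top$.

For the analysis we write $F=h\circ Q$, where
$$
Q(Z)=\big(UV^\top,\ \tfrac12Z^\top JZ\big),\qquad h(\Theta,D)=f(\Theta)+\|D\|^2,\qquad J=\operatorname{diag}(I_{m_1},-I_{m_2}).
$$
Since $Q$ is a homogeneous quadratic map,
$$
Q(Z+H)=Q(Z)+Q'(Z)H+Q(H), \tag{1}
$$
with $Q'(Z)H=\big(H_UV^\top+UH_V^\top,\ \tfrac12(Z^\top JH+H^\top JZ)\big)$. These two components have norms at most $\sqrt2\|Z\|_2\|H\|$ and $\|Z\|_2\|H\|$, so
$$
\|Q'(Z)H\|^2\le3\|Z\|_2^2\|H\|^2. \tag{2}
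$$

## 3 Theoretical Result

Section 3.1 lists the conditions, Section 3.2 states the theorem, and Section 3.3 proves it.

### 3.1 Regularity Conditions

Let $\Theta^*=U_{\Theta^*}\Sigma V_{\Theta^*}^\top$ be the SVD of the target, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Put $U^*=U_{\Theta^*}\Sigma^{1/2}$, $V^*=V_{\Theta^*}\Sigma^{1/2}$ and $Z^*=[U^*;V^*]$. The two factors have at most $s_1^*$ and $s_2^*$ nonzero rows, and
$$
Q(Z^*)=(\Theta^*,0),\qquad Z^{*\top}Z^*=2\Sigma .
$$
We abbreviate $\tilde\Xi=\Xi\big(2r,(2c+1)s_1^*,(2c+1)s_2^*\big)$. The statistical error is
$$
e_{\rm stat}=\sup\{\langle\nabla f(\Theta^*),\Delta\rangle:\ \Delta\in\tilde\Xi,\ \|\Delta\|\le1\}.
$$

**Restricted Strong Convexity and Smoothness (RSC/RSS).** For some $0<\mu\le L$ and all $\Theta_1,\Theta_2\in\tilde\Xi$,
$$
\frac\mu2\|\Theta_2-\Theta_1\|^2\le f(\Theta_2)-f(\Theta_1)-\langle\nabla f(\Theta_1),\Theta_2-\Theta_1\rangle\le\frac L2\|\Theta_2-\Theta_1\|^2 .
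$$

**Initialization (I).** As in [12], let
$$
\mu_{\min}=\frac18\min\Big\{1,\frac{\mu L}{\mu+L}\Big\},\qquad I_0=\frac45\mu_{\min}\sigma_r\min\Big\{\frac1{\mu+L},2\Big\},\qquad\xi^2=1+\frac2{\sqrt{c-1}} .
$$
For a radius $\rho>0$, the input satisfies
$$
\|\Theta^0-\Theta^*\|\le\frac15\min\Big\{\sigma_r,\ \frac\rho\xi\sqrt{\sigma_r}\Big\}. \tag{3}
$$

**Step Size Selection.** The parameters satisfy
$$
\eta\le\frac1{16\|Z^0\|_2^2}\min\Big\{\frac1{2(\mu+L)},1\Big\}, \tag{4}
$$
$$
\beta:=\xi^2\Big(1-\frac25\eta\mu_{\min}\sigma_r\Big)<1, \tag{5}
$$
$$
e_{\rm stat}^2\le\frac{1-\beta}{\xi^2\eta}\cdot\frac{L\mu}{L+\mu}\cdot\rho^2. \tag{6}
$$

### 3.2 Main Result

**Subspace distance.** Let $d(Z,Z^*)=\min_O\|Z-Z^*O\|$, where $O$ ranges over the $r\times r$ orthogonal matrices.

**Theorem 1.** *Assume (RSC/RSS), and let (3)–(6) hold with some $\rho\le\sqrt{I_0}$. Then, for every $T$,*
$$
d^2(Z^T,Z^*)\le\beta^Td^2(Z^0,Z^*)+\frac{\xi^2\eta}{1-\beta}\cdot\frac{L+\mu}{L\mu}\,e_{\rm stat}^2 \tag{7}
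$$
*and*
$$
\|\Theta^T-\Theta^*\|^2\le4\sigma_1\Big[\beta^Td^2(Z^0,Z^*)+\frac{\xi^2\eta}{1-\beta}\cdot\frac{L+\mu}{L\mu}\,e_{\rm stat}^2\Big]. \tag{8}
$$

This is the main theorem of [12] with one correction. There, (3) and (6) are printed with $\rho=I_0$. However, the proofs of the contraction and step size lemmas in [12] use $d^2(Z,Z^*)\le I_0$, which corresponds to $\rho=\sqrt{I_0}$. Theorem 1 covers that radius in all cases. When $I_0\le1$, it also contains the printed statement verbatim. For large $I_0$ the printed statement is false, and Section 4.4 shows that both (3) and (6) need the correction.

### 3.3 Proof of Theorem 1

Put $K=\max\{L,1\}$. The value of $I_0$ matters only through the following bounds. If $d=d(Z,Z^*)\le\sqrt{I_0}$, then
$$
d\le\tfrac16\sqrt{\sigma_r},\qquad Kd^2\le\tfrac85\mu_{\min}\sigma_r,\qquad\|Z\|_2^2\le\tfrac83\sigma_1. \tag{9}
$$
The first holds because $I_0\le\frac{\mu L}{10(\mu+L)^2}\sigma_r\le\sigma_r/40$. The second holds because $K\min\{\frac1{\mu+L},2\}\le2$. The third follows from $\|Z\|_2\le(\sqrt2+\frac16)\sqrt{\sigma_1}$.

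We use three lemmas, proved in Sections 4.1–4.3. The first says that thresholding nearly satisfies the Pythagorean inequality of a convex projection.

**Lemma 1.** *Let $c\ge4$ and $Y=Z^*O$ with $O$ orthogonal. For every $X$, the matrix $X^+=\operatorname{Hard}(X)$ satisfies*
$$
\xi^{-2}\|X^+-Y\|^2\le\|X-Y\|^2-\|X-X^+\|^2 .
$$

The second compares distances before and after applying $Q$. It serves for both the initialization and the iteration.

**Lemma 2.** *For every $Z$,*
$$
2\|Q(Z)\|\le\|Z\|^2\qquad\text{and}\qquad2\|Q(Z)-Q(Z^*)\|\ge\sqrt{\sigma_r}\,d(Z,Z^*).
$$

The third is the contraction in one step.

**Lemma 3.** *Assume (RSC/RSS), $c\ge4$ and $16\eta K\sigma_1\le1$. Let $Z=[U;V]$ satisfy $\|U\|_{2,0}\le s_1$, $\|V\|_{2,0}\le s_2$ and $d^2(Z,Z^*)\le I_0$. Then $Z^+=\operatorname{Hard}(Z-\eta\nabla F(Z))$ satisfies*
$$
d^2(Z^+,Z^*)\le\beta\,d^2(Z,Z^*)+\xi^2\eta\,\frac{L+\mu}{L\mu}\,e_{\rm stat}^2 .
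$$

*Proof of Theorem 1.* We have $Q(\tilde Z)=(\tilde\Theta,0)$, and $\tilde\Theta$ is a best rank $r$ approximation of $\Theta^0$. Lemma 2 and (3) give
$$
d(\tilde Z,Z^*)\le\frac{2\|\tilde\Theta-\Theta^*\|}{\sqrt{\sigma_r}}\le\frac{4\|\Theta^0-\Theta^*\|}{\sqrt{\sigma_r}}\le\frac\rho\xi .
$$
As a best sparse approximation, $Z^0$ is at least as close to $\tilde Z$ as any $Z^*O$ is. Hence $d(Z^0,Z^*)\le2\rho\le\frac13\sqrt{\sigma_r}$, and so $\|Z^0\|_2\ge(\sqrt2-\frac13)\sqrt{\sigma_1}\ge\sqrt{\sigma_1}$. Now (4) gives $16\eta K\sigma_1\le1$. By (5) it follows that $\xi^2/2\le\beta<1$, which forces $c>5$. Lemma 1 therefore applies and yields
$$
d(Z^0,Z^*)\le\xi\,d(\tilde Z,Z^*)\le\rho .
$$

If $d(Z^t,Z^*)\le\rho$, then Lemma 3 and (6) give $d^2(Z^{t+1},Z^*)\le\beta\rho^2+(1-\beta)\rho^2=\rho^2$. Thus Lemma 3 applies at every step, and summing the geometric series proves (7).

Finally, write $Z^T=[U;V]$ and let $O$ attain $d(Z^T,Z^*)$. Then
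$$
\Theta^T-\Theta^*=U(V-V^*O)^\top+(U-U^*O)(V^*O)^\top .
$$
By Cauchy–Schwarz and (9), its squared norm is at most $(\|U\|_2^2+\sigma_1)\,d^2(Z^T,Z^*)\le4\sigma_1d^2(Z^T,Z^*)$. This proves (8). ∎

## 4 Technical Proofs

Sections 4.1–4.3 complete the proof of Theorem 1. Section 4.4 is not needed for it.

### 4.1 Proof of Lemma 1

It suffices to treat each of the two blocks separately. So let $X^+$ retain the set $S$ of the $cs^*$ longest rows of $X$, and let $Y$ have row support $S^*$ with $|S^*|\le s^*$. (If no row is discarded, the claim is trivial.) Put $S_-=S^*\setminus S$ and $S_+=S\setminus S^*$. Then
$$
|S_+|=cs^*-|S\cap S^*|\ge c|S_-| .
$$
Each row of $X$ in $S_+$ is at least as long as each row in $S_-$, so $\|X_{S_-}\|\le\tau\|X_{S_+}\|$ with $\tau=c^{-1/2}\le\frac12$. Therefore
$$
2\langle X-X^+,Y-X^+\rangle=2\langle X_{S_-},Y_{S_-}\rangle\le\tau\big(\|X_{S_+}\|^2+\|Y_{S_-}\|^2\big)\le\tau\|X^+-Y\|^2 .
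$$
Expanding the square gives $\|X-Y\|^2-\|X-X^+\|^2\ge(1-\tau)\|X^+-Y\|^2$. To finish, note that $\xi^2(1-\tau)\ge(1+2\tau)(1-\tau)\ge1$. ∎

### 4.2 Proof of Lemma 2

Let $Y$ satisfy $Y^\top JY=0$, and put $M=ZZ^\top-YY^\top$. Computing $\langle M,JMJ\rangle$ once by blocks and once by expanding $M$ gives
$$
\|M\|^2-4\|UV^\top-Y_UY_V^\top\|^2=\|Z^\top JZ\|^2-2\|Z^\top JY\|^2 .
$$
Equivalently,
$$
4\|Q(Z)-Q(Y)\|^2=\|M\|^2+2\|Z^\top JY\|^2. \tag{10}
$$
With $Y=0$ we get $2\|Q(Z)\|=\|ZZ^\top\|\le\|Z\|^2$.

Next take $Y=Z^*O$, choosing $O$ by polar decomposition so that $Z^\top Y$ is symmetric positive semidefinite. Put $P=Z+Y$ and $E=Z-Y$. Then $2M=PE^\top+EP^\top$, the matrix $P^\top E$ is symmetric, and $P^\top P\succeq Y^\top Y\succeq2\sigma_rI$. Hence
$$
2\|M\|^2=\|PE^\top\|^2+\|P^\top E\|^2\ge2\sigma_r\|E\|^2\ge2\sigma_r\,d^2(Z,Z^*).
$$
Since $Q(Y)=Q(Z^*)$, the second claim follows from (10). ∎

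### 4.3 Proof of Lemma 3

Replacing $Z^*$ by a suitable $Z^*O$, we may assume that $\Delta=Z^*-Z$ has norm $d=d(Z,Z^*)$. Define the linearized model and its Taylor remainder by
$$
\phi(W)=h\big(Q(Z)+Q'(Z)(W-Z)\big),\qquad R(W)=\phi(W)-\phi(Z)-\langle\nabla\phi(Z),W-Z\rangle .
$$
The chain rule gives $\nabla\phi(Z)=\nabla F(Z)$. Applying Lemma 1 to $X=Z-\eta\nabla\phi(Z)$, we obtain the three-point inequality
$$
\begin{aligned}
\xi^{-2}\|Z^+-Z^*\|^2&\le d^2-\|Z^+-Z\|^2+2\eta\langle\nabla\phi(Z),Z^*-Z^+\rangle\\
&=d^2-\|Z^+-Z\|^2+2\eta\big[R(Z^+)-R(Z^*)+\phi(Z^*)-\phi(Z^+)\big].
\end{aligned}\tag{11}
$$

At the points $Z$, $Z^*$ and $Z^+$, the model evaluates $f$ at $UV^\top$,
$$
A=U^*V^\top+U(V^*-V)^\top\qquad\text{and}\qquad B=U^+V^\top+U(V^+-V)^\top .
$$
These three matrices, and also $A-B$, have the form $H_UV^\top+UH_V^\top$, so they have rank at most $2r$. Their nonzero rows are indexed by the row supports of $U,U^+,U^*$, and their nonzero columns by those of $V,V^+,V^*$. So all four lie in $\tilde\Xi$.

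Apply (RSC/RSS) to $f$ and expand the quadratic part of $h$ exactly. Since $4\mu_{\min}\le\min\{\mu/2,1\}$ and $\max\{L/2,1\}\le K$, for $W\in\{Z^*,Z^+\}$ we get
$$
4\mu_{\min}\|Q'(Z)(W-Z)\|^2\le R(W)\le K\|Q'(Z)(W-Z)\|^2. \tag{12}
$$
Three estimates now bound the bracket in (11).

**Smoothness.** By (12), (2) and (9),
$$
2\eta R(Z^+)\le16\eta K\sigma_1\|Z^+-Z\|^2\le\|Z^+-Z\|^2. \tag{13}
$$

**Curvature.** By (1), $Q'(Z)\Delta=Q(Z^*)-Q(Z)-Q(\Delta)$. Lemma 2 and (9) show that its norm is at least $\frac12(\sqrt{\sigma_r}-d)\,d\ge\frac5{12}\sqrt{\sigma_r}\,d$. So (12) gives
$$
R(Z^*)\ge\tfrac35\mu_{\min}\sigma_rd^2. \tag{14}
$$

**Near optimality of $Z^*$.** Write $Q(Z)+Q'(Z)\Delta=(A,D)$, so that $\phi(Z^*)=f(A)+\|D\|^2$. Also, $\phi(Z^+)\ge f(B)$. Put $x=\|A-\Theta^*\|$ and $y=\|B-\Theta^*\|$. By (1) we have $(A,D)=(\Theta^*,0)-Q(\Delta)$, so Lemma 2 gives $x^2+\|D\|^2\le d^4/4$. Using (RSC/RSS) at $\Theta^*$, and then $A-B\in\tilde\Xi$,
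$$
\begin{aligned}
f(A)-f(B)&\le\langle\nabla f(\Theta^*),A-B\rangle+\tfrac L2x^2-\tfrac\mu2y^2\\
&\le\big(e_{\rm stat}\,x+\tfrac L2x^2\big)+\big(e_{\rm stat}\,y-\tfrac\mu2y^2\big)\\
&\le Lx^2+\frac{e_{\rm stat}^2}{2L}+\frac{e_{\rm stat}^2}{2\mu}.
\end{aligned}
$$
Since $Lx^2+\|D\|^2\le Kd^4/4$, the second bound in (9) yields
$$
\phi(Z^*)-\phi(Z^+)\le\tfrac25\mu_{\min}\sigma_rd^2+\frac{L+\mu}{2L\mu}\,e_{\rm stat}^2. \tag{15}
$$

Substituting (13)–(15) into (11) gives
$$
\xi^{-2}\|Z^+-Z^*\|^2\le\Big(1-\frac25\eta\mu_{\min}\sigma_r\Big)d^2+\eta\,\frac{L+\mu}{L\mu}\,e_{\rm stat}^2 .
$$
The lemma follows because $d(Z^+,Z^*)\le\|Z^+-Z^*\|$. ∎

### 4.4 Counterexamples

Take $r=1$ and $m_1=m_2=m$, and let $e_1,e_2$ be the first two coordinate vectors.

In the first two examples, $s_1^*=s_2^*=2$, the input is $\Theta^0=\lambda e_1e_1^\top$ with $\lambda>0$, and $\eta$ is given by equality in (4). Thus $U^0=V^0=\sqrt\lambda\,e_1$, up to a common sign. In both examples, $\mu$, $L$, $\eta\sigma_r$ and $I_0/\lambda$ do not depend on $\lambda$, $c$ or $m$. We can therefore fix an integer $c$ large enough for (5), then fix $m\ge4c+2$, and choose $\lambda$ last.

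**The radius in (3) cannot be $I_0$.** Let $\Theta^*=\lambda uu^\top$ with $u=e_1+e_2/10$, and let
$$
f(\Theta)=\tfrac12\|\mathcal A(\Theta-\Theta^*)\|^2,\qquad\mathcal A(E)=E-10E_{22}(e_1e_2^\top+e_2e_1^\top).
$$
The map $\mathcal A$ is invertible, so (RSC/RSS) holds. Since $e_{\rm stat}=0$, condition (6) holds for every $\rho$. Moreover $\|\Theta^0-\Theta^*\|=\lambda\sqrt{0.0201}<\sigma_r/5$, so (3) holds with $\rho=I_0$ once $\lambda$ is large.

However, $\nabla f(\Theta^0)=-\frac\lambda{100}e_2e_2^\top$ annihilates $U^0$ and $V^0$, and the penalty vanishes at $Z^0$. So GDT never moves, whereas the right sides of (7) and (8) tend to zero.

**The radius in (6) cannot be $I_0$.** Let $\Theta^*=\Theta^0$, so that (3) holds for every $\rho$. Take $f(\Theta)=\frac12\|\Theta-(1+N)\Theta^*\|^2$ with $N>0$. Then $\mu=L=1$, $\eta=1/(128\lambda)$ and $e_{\rm stat}=N\lambda$. One step gives $\Theta^1=(1+N/128)^2\Theta^*$.

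At $T=1$, the left side of (8) is at least $(N/128)^4\lambda^2$. The right side is $CN^2\lambda^2$, with $C$ independent of $N$ and $\lambda$. So (8) fails for a large fixed $N$. Yet with $\rho=I_0$ the right side of (6) is a positive multiple of $\lambda^3$, so (6) holds once $\lambda$ is large.

**(RSC/RSS) does not imply co-coercivity.** The inequality that [12] takes from [9] concerns functions that are strongly convex and smooth on a whole vector space. On a sparse block, it would bound the norm of $\nabla f(\Theta)-\nabla f(\Theta^*)$ by $(L+\mu)\|\Theta-\Theta^*\|$. Consider
$$
f(\Theta)=\tfrac12\|\Theta\|^2+\tfrac18\Theta_{11}\operatorname{tr}\Theta .
$$
A matrix $E$ of rank at most $4$ has $|\operatorname{tr}E|\le2\|E\|$, so (RSC/RSS) holds with $\mu=\frac12$ and $L=\frac32$ at every sparsity level. But adding $e_1e_1^\top$ to $\Theta$ changes each $s\times s$ principal block of $\nabla f$ by at least $\sqrt s/8$ in norm. This exceeds $L+\mu$ for large $s$.

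## 5 Conclusion

The convergence guarantee for GDT follows from one three-point inequality for a linearized model. The factorization contributes only the remainder $Q(\Delta)$, which is quadratic in the current error and is absorbed inside the ball $d^2\le I_0$. The contraction argument uses nothing about thresholding except the sparsity of its output and Lemma 1. It therefore applies unchanged to any other operator with these two properties.
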